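# THE MINIMAX TRADE-OFF BETWEEN MEMORY AND ROLLOUTS IN CALIBRATING ONE DISTILLATION UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated on-policy distillation weights each turn of an agent by the regression slope of the return on a teacher signal, with one slope for each of $K$ classes of turns. The existing guarantee for estimating these slopes from $N$ rollouts degrades with the horizon $M$, the size of the signal, and the inverse of a variance floor. We determine the best possible guarantee for one update, with the reward expanded to first order and the KL divergence to second order. We assume independent rollouts, returns in $[0,1]$, and square-integrable signals whose conditional variances can be evaluated. If the weight of a turn may read the last $W$ turns of its rollout, the minimax expected regret against the best class weights is $\Theta(\min\{1,K\lceil M/W\rceil/N\})$, with absolute constants. Every rule that outputs class weights therefore pays a factor of the horizon, even for signals bounded by one. The lower bound also holds for the exact KL-penalized reward at update scales up to one. The rate $K/N$ is attained by discounting the weights slightly with the signal variance accumulated along the rollout. This rule needs neither a variance floor nor a bound on the signal.

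## 1 INTRODUCTION

On-policy distillation lets a student generate rollouts and moves it toward a teacher at the states it visits (Agarwal et al., 2024). For a multi-turn agent, some of these moves raise the return and others lower it. TACT (Anonymous, 2027) responds by projecting the reward gradient onto the distillation direction. It groups turns into $K$ classes and weights each class by the covariance of the teacher signal with the return, divided by the variance of the signal.

Both moments must be estimated. With $N$ rollouts of at most $M$ turns, signals bounded by $L$, and a floor $\epsilon$ on the class variances, Proposition 3 of that paper bounds the lost first-order reward by a term of order $KM^3L^4\epsilon^{-2}\sqrt{\log(K/\delta)/N}$ at confidence $1-\delta$. The paper also argues for local weights, because likelihood ratios accumulated along the prefix suppress late turns whatever their value. We ask how far the guarantee can be improved, and whether local weights can attain the best one.

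The obstacle is the denominator. Suppose that the agent occasionally loops until the turn cap, disagreeing with the teacher at every turn and to no effect. Loops of probability about $1/M$ can carry half of the variance of a class, so the correct weight depends on the frequency of a rare event. A local rule has to estimate that frequency. A rule with memory can lower its weight once the current rollout has accumulated unusually much variance.

Our results concern one update from independent rollouts with bounded returns. Regret is measured in the second-order model of TACT unless stated otherwise.

- We show that every rule whose weights read the last $W$ turns has worst-case expected regret $\Omega(\min\{1,K\lceil M/W\rceil/N\})$. The bound holds for the exact penalized reward at scales up to one and, for $K\ge2$, survives an oracle choice of the step size.
- We give a rule with expected regret $O(K/N)$ at every horizon, for square-integrable signals with known conditional variances. A variant has regret $O(K\log(4K/\delta)/N)$ with probability $1-\delta$.
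- Restarting this rule every $W$ turns matches the lower bound up to an absolute constant, for all $K$, $M$, $N$, and $W$.

## 2 RELATED WORK

**Turn-level weights.** Existing weights follow the prefix likelihood ratio (Xie et al., 2026), a depth schedule (Liao et al., 2026), or the observed outcome (Xu et al., 2026). Liu et al. (2026) study the statistical limits of distillation when the target is the divergence to the teacher. The centered signal, the class weights, and the second-order model used here are due to Anonymous (2027). We know of no earlier lower bound for their estimation problem, and of no horizon-free upper bound.

**Distribution-free regression.** Calibration is a regression of the return on the $K$ class sums of the signal. When the covariance of the regressors is known, a projection estimator has excess risk $O(K/N)$ (Tsybakov, 2003). When it is unknown, estimators that output a linear function can fail (Shamir, 2015), while the leverage correction of Forster & Warmuth (2002) restores the rate $K/N$. Mourtada et al. (2022) obtain the same rate by truncating least squares, and they obtain $(K\log(N/K)+\log(1/\delta))/N$ with high probability by another estimator.

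These results are the closest to ours, and the idea of leaving the comparator class to handle rare large regressors comes from them. Their corrections, however, read the complete regressor, which here includes the signals of future turns. A turn weight must be fixed before the turn is sampled, so these predictors do not define weights. We show that the rate $K/N$ survives this constraint, and we determine how much of the past it requires.

**Tools.** Projection onto martingale transforms underlies quadratic hedging (Föllmer & Sondermann, 1986). Paying for estimation error with a gain over the comparator is familiar from aggregation (Audibert, 2007). Our choice of the discount rate resembles inverse sampling (Haldane, 1945). We also use a classical martingale energy argument (Garsia, 1973), the median of means (Lugosi & Mendelson, 2019), and Assouad's method (Tsybakov, 2009).

## 3 CALIBRATION FROM FINITELY MANY ROLLOUTS

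### 3.1 Regret of a Weight Profile

A rollout on a task input $x$ has at most $M$ turns and a return $R\in[0,1]$. At the state $s_m=(x,a_1,o_1,\dots,a_{m-1},o_{m-1})$, the student $\pi_\theta$ draws a block of tokens $a_m$ and receives a response $o_m$. The signal $\tilde\ell_m$ sums the teacher–student token log-ratios of the block, each centered at its conditional mean. Thus $\mathrm E[\tilde\ell_m\mid s_m]=0$, and we assume $\mathrm E\tilde\ell_m^2<\infty$. Shorter rollouts are padded with zero signals.

The class $k(m)\in\{1,\dots,K\}$ is a function of $s_m$. The gain, the variance, and their class totals are

$$g_m=\mathrm E[\tilde\ell_mR\mid s_m],\quad V_m=\mathrm E[\tilde\ell_m^2\mid s_m],\quad \bar g_k=\mathrm E\sum_{k(m)=k}g_m,\quad \bar V_k=\mathrm E\sum_{k(m)=k}V_m .$$

A *profile* $\boldsymbol w$ assigns a weight $w_m(s_m)\ge0$ to every state, with $\mathrm E\sum_mw_m^2V_m<\infty$. At scale $c>0$, the updated policy $\pi_\theta^{(c\boldsymbol w)}$ multiplies each block distribution by $e^{cw_m\tilde\ell_m}$ and normalizes. Write $\eta$ for the expected return. The exact penalized reward and its second-order model are

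$$J^{(c)}(\boldsymbol w)=\frac2c\big(\eta(\pi_\theta^{(c\boldsymbol w)})-\eta(\pi_\theta)\big)-\frac2{c^2}\mathrm{KL}\big(\pi_\theta^{(c\boldsymbol w)}\,\|\,\pi_\theta\big),\qquad J(\boldsymbol w)=\mathrm E\sum_m\big(2w_mg_m-w_m^2V_m\big),\tag{1}$$

where the divergence is between laws of rollouts. For bounded signals and weights, $J^{(c)}\to J$ as $c\to0$ (Anonymous, 2027, Proposition 1).

Write $u_+=\max\{u,0\}$ and $0/0=0$. Among profiles that are constant on classes, $J$ is maximized by the calibrated weights $w_k^\star=(\bar g_k)_+/\bar V_k$. The maximum is $G=\sum_kG_k$, where $G_k=(\bar g_k)_+^2/\bar V_k$. We define

$$\mathrm{Reg}(\boldsymbol w)=G-J(\boldsymbol w),\qquad \mathrm{Reg}^\circ(\boldsymbol w)=\inf_{t\ge0}\mathrm{Reg}(t\boldsymbol w)\le\mathrm{Reg}(\boldsymbol w).\tag{2}$$

Similarly, $\mathrm{Reg}^{(c)}$ is the shortfall in $J^{(c)}$ against the class weights that maximize $J^{(c)}$.

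The divergence has to be charged, since first-order reward alone can be inflated by enlarging the weights. For class weights and nonnegative class gains, $\mathrm{Reg}=\sum_k\bar V_k(w_k-w_k^\star)^2$, which is the miscalibration of TACT without its factor $c^2/2$. In a second-order trust region of radius $\Delta$, the best first-order reward along $\boldsymbol w$ is $\sqrt{2\Delta(G-\mathrm{Reg}^\circ(\boldsymbol w))}$, against $\sqrt{2\Delta G}$ for the calibrated weights.

### 3.2 The Window of a Rule and the Minimax Rate

An *instance* consists of an environment, the two policies, and the class map. A *rule* knows the policies and the class map, so it can evaluate $V_m$. It receives $N$ independent complete rollouts of the student and returns a profile $\hat{\boldsymbol w}$, possibly at random.

The *record* of turn $j$ contains the preceding response, the class $k(j)$, the token distributions of both policies for that turn, and the block $a_j$ once it has been drawn. A profile has *window* $W$ if $w_m$ is a function of $x$, $m$, and the records of turns $m-W+1,\dots,m$. A rule has window $W$ if all of its outputs do. The window does not restrict how the training rollouts are processed.

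The matching weights of TACT have window $1$, whatever the floor, clip, or baseline. So do depth schedules and weights computed from the divergence between the two block distributions at the current state. Window $M$ is no restriction.

**Theorem 1** (Minimax regret). *Let $K,M,N\ge1$ and $1\le W\le M$, and put $\Lambda=\min\{1,K\lceil M/W\rceil/N\}$. Then*

$$2^{-14}\Lambda\;\le\;\inf_{\text{rules with window }W}\ \sup_{\text{instances}}\ \mathrm E\,\mathrm{Reg}(\hat{\boldsymbol w})\;\le\;100\,\Lambda,\tag{3}$$

*where the instances have at most $M$ turns and $K$ classes, returns in $[0,1]$, and square-integrable signals.*

Memory and rollouts thus substitute for each other: halving the window doubles, up to constants, the rollouts needed for a given small regret. At $W=1$ the rate is $KM/N$, the price of fitting a separate weight for every class and turn index. In the worst case, pooling turns across depth saves a local rule only a constant factor.

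### 3.3 Lower Bound from Rare Loops

The lower bound needs neither large signals nor small class variances, so clipping and variance floors do not avoid it.

**Proposition 1** (Lower bounds). *Consider instances with binary returns, signals in $\{-1,0,1\}$, and, for every class that occurs, $\bar V_k\ge1/(2K)$ and $0<w_k^\star\le\frac12$. For every rule with window $W$, each of the following holds on some such instance.*

*(a) $\mathrm E\,\mathrm{Reg}(\hat{\boldsymbol w})\ge2^{-14}\Lambda$.*

*(b) For a given $0<c\le1$, $\mathrm E\,\mathrm{Reg}^{(c)}(\hat{\boldsymbol w})\ge2^{-15}\Lambda$.*

*(c) If $K\ge2$, then $\mathrm E\,\mathrm{Reg}^\circ(\hat{\boldsymbol w})\ge2^{-19}\Lambda$.*

*(d) For a given $0<\delta<\frac14$, with probability at least $\delta$,*
$$\mathrm{Reg}(\hat{\boldsymbol w})\ge2^{-10}\min\Big\{1,\ \frac{\lceil M/W\rceil}{N}\log\frac1{4\delta}\Big\}.$$

Appendix A mixes two kinds of rollouts. In a decisive rollout the policies differ at one turn, and that turn determines the return. In a loop they differ at every $W$-th turn, and the rollout fails regardless. At any turn that carries signal, a window of length $W$ sees the same records in both. The correct weight depends on the odds of a loop, which the data determine only to relative accuracy of order $\sqrt\Lambda$.

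## 4 AVD: DISCOUNTING BY ACCUMULATED VARIANCE

If $\bar V_k$ were known, dividing the empirical gain by it would give regret $O(K/N)$. **A**ccumulated-**V**ariance **D**iscounting (AVD) replaces $\bar V_k$ by the mean of a bounded statistic. The discounted weights then earn a margin that covers the error in estimating this mean.

### 4.1 Cost and Margin of the Discount

Fix a class $k$, set $\tilde\ell_m$, $g_m$, and $V_m$ to zero on the other classes, and let $J_k$ be the contribution of the class to $J$. For a rate $\rho>0$ define

$$\phi_m=\prod_{j\le m}\frac1{1+\rho V_j},\qquad Z(\rho)=1-\phi_M,\qquad X(\rho)=\sqrt\rho\,\big(R-\tfrac12\big)\sum_m\phi_m\tilde\ell_m .\tag{4}$$

The discount $\phi_m$ is a function of $s_m$. Let $p=\mathrm P(\sum_mV_m>0)$.

**Lemma 1** (Cost and margin). *We have $G\le\frac14$ and $G_k\le p/4$. Suppose that $p>0$, and put $q=\mathrm EZ$, $\mu=\mathrm EX$, and $\gamma=\mathrm EZ^2/(2q)\le\frac12$. Then $\mathrm EX^2\le q/4$, and for every $t\ge0$,*

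$$G_k\le\frac{\mu_+^2}{q}+\frac q4,\qquad J_k\big(t\sqrt\rho\,\boldsymbol\phi\big)\ge2t\mu-(1-\gamma)\,t^2q .\tag{5}$$

Appendix B proves the lemma. At $t=\mu_+/q$ the discounted profile has value at least $(1+\gamma)(G_k-q/4)$. The discount thus has an additive cost $q/4$ and a relative margin $\gamma$.

The same $\gamma$ measures the difficulty of estimating the denominator, because the mean of $n$ copies of $Z$ has relative variance at most $2\gamma/(nq)$. Once $nq$ is a large constant, the margin exceeds this error for every distribution of rollouts, while the cost is $O(1/n)$.

### 4.2 Estimation and the Regret Guarantee

Algorithm 1 chooses the rate from the data. Here $\mathrm{MoM}_r$ is the median of the means of $r$ disjoint groups of size $\lfloor n/r\rfloor$, so $\mathrm{MoM}_1$ is the sample mean.

> **Algorithm 1** AVD: One Profile from the Batch
>
> **Input:** $N\ge3$ rollouts and an integer $1\le r\le n=\lfloor N/3\rfloor$.
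>
> Take disjoint sets $I_1,I_2,I_3$ of $n$ rollouts each, and put $b=32r$. For each class:
>
> 1. **Rate.** Solve $\sum_{i\in I_1}Z_i(\hat\rho)=2b$. If there is no finite solution, put $\hat\rho=\infty$, give the class weight zero, and skip the remaining steps.
> 2. **Variance.** $\hat q\leftarrow\max\{\mathrm{MoM}_r(Z_i(\hat\rho):i\in I_2),\ b/n\}$.
> 3. **Gain.** $\hat\mu\leftarrow\mathrm{MoM}_r(X_i(\hat\rho):i\in I_3)$.
> 4. **Weight.** On the turns of the class, $\hat w_m\leftarrow(\hat\mu_+/\hat q)\sqrt{\hat\rho}\,\phi_m$, with $\phi_m$ taken at rate $\hat\rho$.

**Proposition 2** (Regret of AVD). *On every instance with $K$ classes, returns in $[0,1]$, and square-integrable signals, Algorithm 1 satisfies the following.*

*(a) With $r=1$, $\mathrm E\,\mathrm{Reg}(\hat{\boldsymbol w})\le20K/n$.*

*(b) With any $1\le r\le n$, $\mathrm{Reg}(\hat{\boldsymbol w})\le36Kr/n$ with probability at least $1-4Ke^{-r/8}$.*

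Appendix C proves the proposition and deduces Theorem 1. Taking $r=\lceil8\log(4K/\delta)\rceil$, or the zero profile if this exceeds $n$, gives regret $O(K\log(4K/\delta)/N)$ at confidence $1-\delta$. For fixed $K$, Proposition 1(d) shows that the dependence on $N$ and on small $\delta$ is optimal.

The discount is mild. With $r=1$, the expected fraction of a class weight that it removes by the end of a fresh rollout is at most $65/(n+1)$. It therefore vanishes with the sample size, unlike the decay of the prefix ratio criticized by Anonymous (2027).

For a block of several tokens, $V_m$ is an expectation over blocks and cannot be read from the logits of one rollout. One can instead treat every token as a turn that inherits the class of its block. The class totals are unchanged, because centered token log-ratios are martingale differences. Each variance is then a sum over the vocabulary, and Proposition 2 is unaffected because it does not involve the horizon. The weights then also decay within a block.

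## 5 CONCLUSION

In the second-order model of one update, the minimax regret of calibration is $\Theta(\min\{1,K\lceil M/W\rceil/N\})$. The signal bound and the variance floor can both be removed from the guarantee. One factor of the horizon remains for every rule that outputs class weights, and a discount that carries one running product per class removes it.

# Appendix

## A Decisive Rollouts and Loops

This appendix proves Proposition 1. We use two standard inequalities (Tsybakov, 2009, Chapter 2). The average of the two error probabilities of any test between laws $P$ and $P'$ is at least $\frac12(1-\sqrt{\mathrm{KL}(P\|P')/2})$, and it is also at least $\frac14e^{-\mathrm{KL}(P\|P')}$.

**Turns.** Every block is one token. At an *active* turn the student is uniform on $\{-1,+1\}$, and the teacher gives the token $a$ probability $e^a/(2\cosh1)$. The centered log-ratio equals $a$, so $V_m=1$. At an *inactive* turn both policies emit a fixed token, and the signal is zero. Each response reports only whether the next turn is active.

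Let $h=\max\{1,\lceil(M-1)/W\rceil\}$, so that $h\ge\frac12\lceil M/W\rceil$. Only the $h$ *slots* $M,M-W,\dots,M-(h-1)W$ can be active. If $M\ge2$, every slot is preceded by a response. If $M=1$, activity will be determined by the task input.

**Instances.** Let $d=\max\{1,K-1\}\ge K/2$, and fix $0<\zeta\le\frac12$ and $\sigma\in\{-1,1\}^d$. Each task input $x=k\in\{1,\dots,d\}$ has probability $1/(2d)$, and all of its turns have class $k$. Given $x=k$, the environment privately draws one of two types.

- With probability $\lambda_k$ the rollout is a *loop*. All slots are active, and $R=0$.
- Otherwise it is *decisive*. One uniformly chosen slot is active, and $R$ is the indicator that its token is $+1$.

The odds of a loop are $\lambda_k/(1-\lambda_k)=(1+\sigma_k\zeta)/h$.

The remaining input $x=0$ has probability $\frac12$. If $K=1$, it has no active turn and return zero. If $K\ge2$, it is an *anchor*: its turns have class $K$, and it is decisive with active turn $M$. The anchor class has variance $\frac12$ and calibrated weight $\frac12$.

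For $k\le d$,

$$\bar g_k=\frac{1-\lambda_k}{4d},\qquad \bar V_k=\frac{(1-\lambda_k)(2+\sigma_k\zeta)}{2d},\qquad w_k^\star=\frac1{2(2+\sigma_k\zeta)}\in\Big[\frac15,\frac13\Big].$$

Since $1-\lambda_k=h/(h+1+\sigma_k\zeta)\ge1/(2+\sigma_k\zeta)$, we have $1/(2d)\le\bar V_k\le5/(4d)$. The two possible values of $w_k^\star$ differ by $\zeta/(4-\zeta^2)\ge\zeta/4$.

**What the window sees.** The window of an active slot contains no other slot, so its records are the same for both types and for all earlier tokens. On active turns, a profile with window $W$ is therefore a table. It has an entry $w_{kj}$ for input $k$ and slot $j$, and an entry $w_0$ for the anchor.

The event that $x=k$ and slot $j$ is active has probability $\bar V_k/h$ and contributes $\bar g_k/h$ to the gain. Completing the square gives

$$\mathrm{Reg}(\boldsymbol w)=\|\boldsymbol w-\boldsymbol w^\star\|^2,\qquad\text{where}\quad\|\boldsymbol w\|^2=\tfrac12w_0^2+\sum_{k\le d}\frac{\bar V_k}{h}\sum_{j\le h}w_{kj}^2 .\tag{6}$$

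The anchor term is omitted when $K=1$.

**Information.** Let $\lambda^+>\lambda^-$ be the two values of $\lambda_k$. Their difference is at most the difference of the odds, $2\zeta/h$. The sum of the two divergences between the corresponding Bernoulli laws is

$$(\lambda^+-\lambda^-)\log\frac{1+\zeta}{1-\zeta}\le\frac{2\zeta}h\cdot4\zeta .$$

Flipping $\sigma_k$ changes only the law of the type given $x=k$. The divergence between the two laws of the $N$ training rollouts is thus at most $4N\zeta^2/(dh)$.

**Part (a).** Take $\zeta^2=\frac18\min\{1,dh/N\}$, so that this divergence is at most $\frac12$, and draw $\sigma$ uniformly. Test $\sigma_k$ by choosing the candidate weight nearest to $\hat w_{kj}$. The first testing inequality, applied conditionally on the other signs, gives

$$\mathrm P\big(|\hat w_{kj}-w_k^\star|\ge\zeta/8\big)\ge\tfrac14\qquad\text{for all }k,j.\tag{7}$$

By Eq. (6), the expected regret averaged over $\sigma$ is at least

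$$\tfrac12\cdot\tfrac14\cdot\frac{\zeta^2}{64}=2^{-12}\min\{1,dh/N\}\ge2^{-14}\Lambda .$$

**Part (b).** Tokens affect neither the pattern of active turns nor the weights at later active turns. A weight $w$ at an active turn raises the probability of $+1$ by $\frac12\tanh(cw)$ and costs $cw\tanh(cw)-\log\cosh(cw)$ in divergence. The entry $w=w_{kj}$ therefore contributes

$$\frac{\bar V_k}{h}\cdot\frac2{c^2}\Big[c(w_k^\star-w)\tanh(cw)+\log\cosh(cw)\Big]$$

to $J^{(c)}$, and the anchor contributes a term of the same form. Differentiating shows that the maximum is at $w_k^\star$ and that the shortfall is

$$\frac{\bar V_k}{h}\int_{w_k^\star}^{w}\frac{2(u-w_k^\star)}{\cosh^2(cu)}\,du .$$

Within distance $\zeta/8$ of $w_k^\star$ we have $0\le cu\le\frac12$, so $\cosh^{-2}(cu)\ge\frac34$. The integral is thus at least $\frac34(\zeta/8)^2$ whenever $|w-w_k^\star|\ge\zeta/8$. Eq. (7) now gives three quarters of the bound in part (a).

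**Part (c).** Given $\hat{\boldsymbol w}$, let $\tilde{\boldsymbol w}=\hat{\boldsymbol w}/(2\hat w_0)$, with $\tilde{\boldsymbol w}=0$ if $\hat w_0=0$. Let $\boldsymbol w'$ be $\tilde{\boldsymbol w}$ clipped to $[0,\frac12]$. This defines another rule with window $W$.

Fix $t\ge0$, and put $E=\mathrm{Reg}(t\hat{\boldsymbol w})$ and $u=2t\hat w_0$. The anchor term of Eq. (6) gives $(u-1)^2\le8E$. If $E\le\frac1{32}$, then $u\ge\frac12$ and $t\hat{\boldsymbol w}=u\tilde{\boldsymbol w}$. Clipping moves every entry toward $\boldsymbol w^\star$, and $\|\boldsymbol w^\star\|^2=G\le\frac14$ by Lemma 1. Hence

$$\|\boldsymbol w'-\boldsymbol w^\star\|\le\frac{\|t\hat{\boldsymbol w}-\boldsymbol w^\star\|+|u-1|\,\|\boldsymbol w^\star\|}{u}\le2(1+\sqrt2)\sqrt E\le\sqrt{24E}.$$

If $E>\frac1{32}$, then $\mathrm{Reg}(\boldsymbol w')\le\frac14(\frac12+\frac54)\le14E$. In both cases $\mathrm{Reg}(\boldsymbol w')\le24E$, so $\mathrm{Reg}(\boldsymbol w')\le24\,\mathrm{Reg}^\circ(\hat{\boldsymbol w})$. Part (a) applied to $\boldsymbol w'$ gives the claim.

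**Part (d).** Use the construction with one class, and take $\zeta^2=\frac14\min\{1,\frac hN\log\frac1{4\delta}\}$. The divergence between the two laws of the data is at most $\log\frac1{4\delta}$. By the second testing inequality, under one of the signs the average $h^{-1}\sum_j\hat w_{1j}$ is at least $\zeta/8$ away from $w_1^\star$ with probability at least $\delta$. On this event, Eq. (6) and Jensen's inequality give $\mathrm{Reg}\ge\zeta^2/128$, which implies the stated bound. □

## B Cost and Margin of the Discount

This appendix proves Lemma 1.

**Energy bound.** Let $Y_m=\mathrm E[R\mid s_m]$, where $s_{M+1}$ is the completed rollout with its return. The signal is centered and is determined by $s_{m+1}$, so $g_m=\mathrm E[\tilde\ell_m(Y_{m+1}-Y_m)\mid s_m]$. Cauchy–Schwarz gives $g_m^2/V_m\le\mathrm E[(Y_{m+1}-Y_m)^2\mid s_m]$. By the orthogonality of martingale increments,

$$\mathrm E\Big[\sum_{m\ge j}\frac{g_m^2}{V_m}\,\Big|\,s_j\Big]\le\mathrm{Var}(R\mid s_j)\le\frac14 .$$

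Let $0=A_0\le A_1\le\dots\le A_M\le1$, with $A_m$ a function of $s_m$. Multiplying by $A_j-A_{j-1}$, summing over $j$, and taking expectations gives

$$\mathrm E\sum_mA_m\frac{g_m^2}{V_m}\le\frac14\,\mathrm EA_M .\tag{8}$$

For every $v$ we have $2vg_m-v^2V_m\le g_m^2/V_m$. Applying Eq. (8) to all turns with $A_m=1$ gives $G\le\frac14$. Applying it within class $k$ with $A_m=\mathbf 1\{\sum_{j\le m}V_j>0\}$ gives $G_k\le p/4$.

**Margin.** Put $\phi_0=1$ and $\delta_m=\phi_{m-1}-\phi_m$. By Eq. (4), $\delta_m=\rho\phi_mV_m$, so $\rho\sum_m\phi_mV_m=Z$. Moreover,

$$\rho\sum_m\phi_m(1-\phi_m)V_m=\sum_m\delta_m\sum_{j\le m}\delta_j\ge\frac{Z^2}2 .$$

Subtracting and taking expectations gives $\rho\,\mathrm E\sum_m\phi_m^2V_m\le(1-\gamma)q$. Since $\mu=\sqrt\rho\,\mathrm E\sum_m\phi_mg_m$, the second inequality of Eq. (5) follows.

The terms $\phi_m\tilde\ell_m$ are martingale differences and $|R-\frac12|\le\frac12$. Hence $\mathrm EX^2\le\frac\rho4\,\mathrm E\sum_m\phi_m^2V_m\le q/4$.

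**Cost.** For a constant weight $v\ge0$, split each term of $J_k$ in the proportions $\phi_m$ and $1-\phi_m$:

$$J_k(v)=\Big(\frac{2v\mu}{\sqrt\rho}-\frac{v^2q}{\rho}\Big)+\mathrm E\sum_m(1-\phi_m)\big(2vg_m-v^2V_m\big).$$

The first term is at most $\mu_+^2/q$. The second is at most $q/4$ by Eq. (8) with $A_m=1-\phi_m$. Maximizing over $v$ gives the first inequality of Eq. (5). □

## C Regret of the Estimated Profile

Regret is a sum over classes, so we fix one class and write $J_k$ for $J_k(\hat{\boldsymbol w})$. If $p=0$, then $G_k=J_k=0$. Assume from now on that $p>0$.

**Notation.** Extend Eq. (4) by $Z(\infty)=\mathbf 1\{\sum_mV_m>0\}$ and $X(\infty)=0$. The function $q(\rho)=\mathrm EZ(\rho)$ is continuous and increases strictly from $0$ to $q(\infty)=p$. The algorithm sets $\hat\rho=\infty$ exactly when $\sum_{i\in I_1}Z_i(\infty)\le2b$.

Below, $q$, $\mu$, and $\gamma$ are the population quantities at $\hat\rho$, so they are functions of the rollouts in $I_1$. Put

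$$Q=nq,\qquad \Gamma=\mu_+^2/q,\qquad \xi=q/\hat q .$$

Lemma 1 with $t=\xi\hat\mu_+/q$ gives

$$G_k\le\Gamma+\frac q4,\qquad qJ_k\ge2\xi\hat\mu_+\mu-(1-\gamma)\xi^2\hat\mu_+^2 .\tag{9}$$

When $\hat\rho=\infty$, define $\hat q$ and $\hat\mu$ by the formulas of Algorithm 1. Eq. (9) still holds, because $\mu=\hat\mu=J_k=0$ and $G_k\le p/4$.

If $np>b$, let $\rho_0$ be the rate with $nq(\rho_0)=b$. Monotonicity gives

$$\{Q<b\}=\{\hat\rho<\rho_0\}\subseteq\Big\{\sum_{i\in I_1}Z_i(\rho_0)\ge2b\Big\}.\tag{10}$$

The next four paragraphs prove Proposition 2(a), so $r=1$ and $b=32$. We average over $I_3$, $I_2$, and $I_1$ in turn.

**The gain estimate.** Given $I_1$ and $I_2$, the estimate $\hat\mu$ has mean $\mu$ and variance $v\le q/(4n)$. We claim that

$$\mathrm E\hat\mu_+^2\le\mu_+^2+v,\qquad \mu\,\mathrm E\hat\mu_+\ge\mu_+^2-v/4 .$$

For $\mu\ge0$, use $\hat\mu_+^2\le\hat\mu^2$ and $\hat\mu_+\ge\hat\mu$. For $\mu<0$, use $\hat\mu_+\le|\hat\mu-\mu|$ and $|\mu|\hat\mu_+\le(\hat\mu-\mu)^2/4$. Substituting into Eq. (9) gives

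$$\mathrm E[J_k\mid I_1,I_2]\ge\Gamma\big(1-(1-\xi)^2+\gamma\xi^2\big)-\frac{\xi/2+\xi^2}{4n}.\tag{11}$$

**The variance estimate.** Condition on $I_1$. If $Q\le b$, then $0\le\xi\le1$, and the right side of Eq. (11) is at least $-3/(4n)$.

Suppose that $Q\ge b$, and let $D=\sum_{i\in I_2}Z_i-Q$. Since $Z\in[0,1]$ and $n\mathrm EZ^2=2\gamma Q\le Q$,

$$\mathrm ED^2\le2\gamma Q,\qquad \mathrm ED^4\le2\gamma Q+3(2\gamma Q)^2\le8\gamma Q^2 .$$

We have $n\hat q=\max\{Q+D,b\}$, so $|1-\xi|\le|D|/(n\hat q)$. If $D\ge-Q/2$, then $n\hat q\ge Q/2$. Otherwise $n\hat q\ge b$ and $4D^2/Q^2\ge1$. Therefore

$$\mathrm E(1-\xi)^2\le\frac{4\,\mathrm ED^2}{Q^2}+\frac{4\,\mathrm ED^4}{Q^2b^2}\le\gamma\Big(\frac8b+\frac{32}{b^2}\Big)=\frac{9\gamma}{32}.$$

Since $\gamma\le\frac12$, this gives $\sqrt{\mathrm E\xi^2}\le\frac{11}8$ and $\mathrm E(\xi/2+\xi^2)\le3$. Jensen's inequality gives $\mathrm E\xi\ge Q/(Q+\mathrm E|D|)\ge(1+b^{-1/2})^{-1}$, so $\mathrm E\xi^2\ge\frac23$. As $\frac23-\frac9{32}\ge\frac13$, the two cases combine to

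$$\mathrm E[J_k\mid I_1]\ge\Gamma\Big(1+\frac\gamma3\Big)\mathbf 1\{Q\ge b\}-\frac3{4n}.\tag{12}$$

**The rate.** Add an independent rollout $Z_0$ to $I_1$. Let $\rho'$ be the rate at which the $n+1$ values of $Z$ sum to $2b+1$, with $\rho'=\infty$ if there is no finite such rate. In both cases the sum at $\rho'$ is at most $2b+1$. Since $Z_0\le1$, we have $\hat\rho\le\rho'$. The rate $\rho'$ is symmetric in the $n+1$ rollouts, so

$$\mathrm Eq=\mathrm EZ_0(\hat\rho)\le\mathrm EZ_0(\rho')\le\frac{2b+1}{n+1}.\tag{13}$$

**Expected regret.** If $np\le b$, then $G_k\le8/n$, and Eq. (12) gives $G_k-\mathrm EJ_k\le9/n$.

Let $np>b$, and put $S=n\,\mathrm EZ(\rho_0)^2\le b$. Eq. (10) and Chebyshev's inequality give $\mathrm P(Q<b)\le S/b^2\le\frac1{32}$. This probability need not vanish with $n$, but the margin on the complementary event covers it. On $\{Q\ge b\}$ we have $\hat\rho\ge\rho_0$, hence $\gamma\ge S/(2Q)$. By Cauchy–Schwarz and Eq. (13),

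$$\frac13\,\mathrm E\big[\gamma\mathbf 1\{Q\ge b\}\big]\ge\frac S6\cdot\frac{\mathrm P(Q\ge b)^2}{\mathrm EQ}\ge\frac S6\cdot\frac{(31/32)^2}{65}\ge\frac S{b^2}\ge\mathrm P(Q<b).$$

Thus $\mathrm E[(1+\gamma/3)\mathbf 1\{Q\ge b\}]\ge1$. Substitute $\Gamma\ge G_k-q/4$ into Eq. (12), and use $1+\gamma/3\le\frac76$ on the term in $q$. This gives

$$G_k-\mathrm EJ_k\le\frac7{24}\,\mathrm Eq+\frac3{4n}\le\frac{20}n .$$

Summing over the classes proves Proposition 2(a).

**Concentration.** Now let $r$ be arbitrary and $b=32r$. For a variable of variance at most $s^2$, Chebyshev's inequality shows that each group mean has squared error above $8rs^2/n$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}$. Outside an event of probability $2e^{-r/8}$, therefore,

$$(\hat\mu-\mu)^2\le\frac{2rq}n,\qquad \big(\mathrm{MoM}_r(Z)-q\big)^2\le\frac{16r\gamma}{Q}\,q^2 .\tag{14}$$

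If $np>b$, then Eq. (10) and the multiplicative Chernoff bound give $\mathrm P(Q<b)\le e^{-b/3}$. If $np>4b$, the event $Q>4b$ requires the sum of $Z_i$ over $I_1$, at the rate where its mean is $4b$, to be at most $2b$. This has probability at most $e^{-b/2}$. If $np\le4b$, then $Q\le4b$ always. The excluded events have total probability at most $4e^{-r/8}$.

**Regret with high probability.** Work outside these events and write $y=\hat\mu_+$. If $y=0$ and $\mu<0$, then $J_k=\Gamma=0$, and the regret of the class is at most $q/4\le32r/n$. In every other case $(y-\mu)^2\le2rq/n$ by Eq. (14).

If $np\le b$, then $G_k\le8r/n$ and $\xi\le1$. Eq. (9) gives

$$qJ_k\ge\xi(2y\mu-y^2)\ge-(y-\mu)^2,$$

so the regret of the class is at most $10r/n$.

If $np>b$, then $b\le Q\le4b$. Taking the maximum with $b/n\le q$ cannot increase the error of the variance estimate, so Eq. (14) gives $(\hat q/q-1)^2\le\gamma/2$. Equivalently, $(1-\xi)^2\le\gamma\xi^2/2$. Hence

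$$(\xi y-\mu)^2\le2(1-\xi)^2y^2+2(y-\mu)^2\le\gamma\xi^2y^2+\frac{4rq}n .$$

By Eq. (9),

$$qJ_k\ge\mu^2-(\xi y-\mu)^2+\gamma\xi^2y^2\ge\mu^2-\frac{4rq}n .$$

Thus $G_k-J_k\le q/4+4r/n\le36r/n$. A union bound over the classes proves Proposition 2(b). □

**Proof of Theorem 1.** The lower bound is Proposition 1(a). For the upper bound, the zero profile has regret $G\le\frac14$, which suffices if $N\le2$ or $\Lambda=1$.

Otherwise, refine the class of turn $m$ to the pair $(k(m),\lceil m/W\rceil)$, and run Algorithm 1 with $r=1$ on these $K\lceil M/W\rceil$ classes. Each discount involves only turns from one segment of length at most $W$, so the output has window $W$. Refining the classes cannot decrease $G$. Proposition 2(a) and $\lfloor N/3\rfloor\ge N/5$ bound the expected regret by $100K\lceil M/W\rceil/N$. □

## D Limitations

The upper bounds concern the second-order objective of one update. They do not control the expansion remainder at a fixed scale $c$, and AVD does not enforce the weight cap of TACT. The lower bounds concern weights on the distillation signal and do not cover the residual reinforcement step. The minimax rate is a worst case, and class weights can do better when the accumulated variance varies little across rollouts. The high-probability bounds are not matched jointly in $K$ and $\delta$. The constants are not optimized, and we report no experiments.
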